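# On the exact representation of linear equivariant operators via permutant measures, for compact groups and a class of Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a group acts transitively on a finite set, every linear group equivariant non-expansive operator (GENEO) is a weighted sum of permutations, with conjugation-invariant weights of total variation at most one. We prove the same statement, with no loss in the total variation, for every transitive action of a compact metrizable group. Permutations are replaced by measure-preserving bijections. We also prove it for transitive actions of unimodular Lie groups with compact stabilizers, provided that any two commensurable stabilizers lie in a common compact subgroup. This includes Euclidean and hyperbolic spaces of dimension at least two, and the proviso cannot be dropped. The main step is a measurable König theorem: two closed subgroups $H,K$ of a compact Lie group admit a measure-preserving matching of their left cosets if and only if $[H:H\cap K]=[K:H\cap K]$. Its proof needs neither hyperfiniteness nor a spectral gap.

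## Introduction

Equivariant operators allow known symmetries to be built into a learning system. Group equivariant non-expansive operators (GENEOs) were proposed in [5] as components of such systems, and a basic problem is to describe all of them. Bocchi, Botteghi, Brasini, Frosini and Quercioli [6] solved it for linear operators on a finite transitive $G$-set. They showed that these are the operators $\varphi\mapsto\sum_h\varphi h^{-1}\mu(h)$, where $\mu$ has total variation at most one and is a *permutant measure*, that is, a signed measure on permutations that is invariant under conjugation by $G$. Operators between two different finite domains were treated in [10]. The extension to topological groups, which is needed for signals on spheres and other continuous domains, is the problem with which [6] ends.

The finite proof uses the Birkhoff–von Neumann theorem, which fails on continuous spaces. For example, composition with the doubling map of the circle is a doubly stochastic operator but not a mixture of bijections. Approximation by mixtures is always possible [9], and Sudakov [24] obtained exact decompositions for kernels with a density. However, the basic equivariant kernels, such as spherical means, are singular.

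For these kernels one needs a measurable perfect matching in a regular bipartite graph. Such a matching need not exist, as Laczkovich [20] showed in degree two and Kun [19] in every degree greater than one. Two general sufficient conditions are known. One is expansion [21, 14], and the other is hyperfiniteness together with one-endedness [8]. They do not cover our problem. Two rotations of order three typically generate a dense subgroup of $SO(3)$, and the associated graph is not hyperfinite. Its expansion amounts to a spectral gap, which is known for algebraic generators [7, 4] and, to our knowledge, is open in general (see [22]).

In this paper we prove a matching theorem that uses neither condition. For closed subgroups $H,K$ of a compact Lie group $G$, a measure-preserving bijection $G/H\to G/K$ that takes almost every coset to a coset meeting it exists exactly when $[H:H\cap K]=[K:H\cap K]$. This differs from the problem of common transversals for the left and right cosets of one subgroup [2, 3], where the graph is a disjoint union of complete bipartite graphs.

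We deduce that the representation theorem of [6], including the equality of norms, holds for every compact metrizable group acting transitively. It also holds for unimodular Lie groups, amenable or not, with compact stabilizers satisfying the proviso in the abstract. Connected stabilizers always satisfy it.

Several ingredients are borrowed. Extreme fractional matchings are used in [8]. Reaching an integral solution by adding oscillations is the scheme of convex integration [11]. Producing bounded vectors by means of Šidák's inequality is Gluskin's method [13], and its combination with chaining goes back to Talagrand [25].

Section 1 contains the definitions. Section 2 proves the representation theorem (Theorem 1) and the matching theorem (Theorem 2), and discusses the assumptions. Section 3 treats GENEOs, Section 4 gives some concrete cases, and Section 5 is a brief discussion.

## 1 Mathematical setting

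All topological groups denoted by $G$ are locally compact and second countable. Lie groups may be disconnected. We write $m_G$ for a left Haar measure, normalized when $G$ is compact, and $G^0$ for the identity component. Composition of maps is written multiplicatively. We use standard facts on Borel sections and selections from [16].

### 1.1 Group equivariant operators

Let $X=G/H$ with $H$ compact. Let $o=H$ be the base point and $m_X$ the image of $m_G$. Signals are elements of the real space $C_0(X)$ with the supremum norm.

**Definition 1.1.** A *linear GEO* is a bounded linear map $F:C_0(X)\to C_0(X)$ with $F(\varphi g)=F(\varphi)g$ for all $\varphi$ and all $g\in G$. It is a *linear GENEO* if $\|F\|\le1$.

For $y\in X$, the *orbital mean* $A_y\varphi(go):=\int_H\varphi(ghy)\,dm_H(h)$ is a linear GENEO. The next lemma is the usual description by convolutions (cf. [18]).

**Lemma 1.1.** Every bounded equivariant linear map $F:C_0(X)\to C_b(X)$ is a linear GEO. Moreover, $F=\int A_y\,d\lambda(y)$ for a signed measure $\lambda$ with $\|\lambda\|=\|F\|$, which is positive if $F$ is positive.

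*Proof.* Let $\lambda$ represent the functional $\varphi\mapsto F\varphi(o)$. It is $H$-invariant, and $F\varphi(go)=\int\varphi(gy)\,d\lambda(y)$. All the claims follow from this formula. ∎

### 1.2 Permutant measures

Let $\mathrm{Aut}(X)$ be the group of $m_X$-preserving Borel bijections, modulo null sets. It is a Polish group in the strong operator topology of $L^2(X)$. For finite $X$ it is the group of all permutations.

**Definition 1.2.** A *permutant measure* is a finite signed Borel measure $\mu$ on $\mathrm{Aut}(X)$ that is invariant under conjugation by $G$. Its total variation is denoted by $\|\mu\|$. We set
$$F_\mu(\varphi):=\int\varphi h^{-1}\,d\mu(h),$$
as a weak\* integral in $L^\infty(X)$.

**Proposition 1.1.** $F_\mu$ is a linear GEO and $\|F_\mu\|\le\|\mu\|$.

*Proof.* As a map into $L^\infty(X)$, $F_\mu$ has norm at most $\|\mu\|$. The substitution $h\mapsto ghg^{-1}$ shows that it is equivariant. Hence $\|(F_\mu\varphi)g-F_\mu\varphi\|_\infty\to0$ as $g\to e$. So $F_\mu\varphi$ is a uniform limit of its convolutions with functions in $C_c(G)$, and it has a continuous representative. Now apply Lemma 1.1. ∎

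### 1.3 Measurable matchings

A *free $G$-space* is a standard probability space $(\Omega,m)$ with a free, Borel, measure-preserving right action of $G$. Every $G$ has one [1]. For compact $G$ one can take $\Omega=G$. For a compact subgroup $K$ we put $E_Kf(\omega):=\int_Kf(\omega k)\,dm_K(k)$, and we use the same notation for functions on $G$.

**Definition 1.3.** A *matching* of two compact subgroups $H,K$ in $\Omega$ is a probability measure $\nu$ on $\Omega$ such that:

1. $\nu$ and $m$ agree on $H$-invariant Borel sets and on $K$-invariant Borel sets;
2. $\nu$ is carried by a Borel set $T$ that meets every $H$-orbit and every $K$-orbit at most once.

Thus $\tau H\mapsto\tau K$, for $\tau\in T$, is a measure-preserving bijection between conull subsets of $\Omega/H$ and $\Omega/K$. We write $i_H:=[H:H\cap K]$ and $i_K:=[K:H\cap K]$, with values in $\mathbb N\cup\{\infty\}$. The subgroups are *commensurable* if both indices are finite.

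**Remark 1.1.** Isomorphic compact subgroups $H,K$ of a Lie group satisfy $i_H=i_K$. Indeed, if one index is finite, then $H^0=K^0$ by dimension, and $H$ and $K$ have equally many components.

## 2 Exact representation of linear GEOs

**Definition 2.1.** The action of $G$ on $X$ is *admissible* if either

- $G$ is compact, or
- $G$ is a unimodular Lie group, and any two commensurable point stabilizers lie in a common compact subgroup.

The condition on stabilizers holds when $H$ is connected, because commensurable stabilizers are then equal. It also holds for the full isometry groups of Euclidean and hyperbolic spaces of dimension at least two, where stabilizers of distinct points are never commensurable.

**Theorem 1.** If the action is admissible, then every linear GEO $F$ equals $F_\mu$ for a permutant measure $\mu$ with $\|\mu\|=\|F\|$. If $F$ is positive, then $\mu$ can be chosen positive.

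We will deduce this from the following result.

**Theorem 2.** Let $H,K$ be compact subgroups of a Lie group $G$, and let $\Omega$ be a free $G$-space. If $H,K$ have a matching in $\Omega$, then $i_H=i_K$. Conversely, they have one in each of the following cases:

(a) $i_H=i_K<\infty$, and $H\cup K$ lies in a compact subgroup of $G$;

(b) $i_H=i_K=\infty$.

In particular, for compact $G$ a matching exists if and only if $i_H=i_K$.

The necessity is immediate. If $f$ is the indicator of $T(H\cap K)$, then $E_Hf=1/i_H$ and $E_Kf=1/i_K$ almost everywhere, and both functions have integral $\int f\,dm$.

### 2.1 Two general lemmas

**Lemma 2.1.** Every non-empty closed bounded subset $P$ of a Hilbert space contains a point $f$ with the following property, for some constant $C_0$:
$$f'+\xi\in P\ \text{ and }\ f'-\xi\in P\quad\Longrightarrow\quad\|\xi\|^2\le C_0\|f-f'\|.$$

*Proof.* By Edelstein's theorem [12], the points $z$ that have a farthest point in $P$ are dense. Fix such a $z$ and a farthest point $f$. The parallelogram law gives
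$$\|\xi\|^2\le\|f-z\|^2-\|f'-z\|^2\le2\|f-z\|\,\|f-f'\|.\qquad∎$$

**Lemma 2.2.** Let $H,K$ be compact subgroups of $G$.

(i) If they lie in a compact subgroup $L$ and have a matching in $L$, then they have one in every free $G$-space.

(ii) Let $G$ be compact, and let $G=N_0\supseteq N_1\supseteq\cdots$ be closed normal subgroups with trivial intersection. Suppose that, for every $i$, the images of $H\cap N_i$ and $K\cap N_i$ have a matching in $N_i/N_{i+1}$. Then $H,K$ have a matching in $G$.

*Proof.* (i) A Borel transversal $Y$ of the $L$-orbits identifies $(\Omega,m)$ with $(Y\times L,m_Y\otimes m_L)$. Take the product of $m_Y$ with the given matching.

(ii) Lift the $i$-th matching by a Borel section to a measure $\nu_i$, carried by the lifted set $T_i\subseteq N_i$. Let $\nu$ be the law of the convergent product $t_0t_1t_2\cdots$, where the $t_i\in T_i$ are independent with laws $\nu_i$.

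Suppose that two such products lie in the same coset of $H$, and that their factors agree before position $i$. Then their tails lie in the same coset of $H\cap N_i$, so their $i$-th factors agree. The same holds for $K$. Hence the product map is injective on $\prod T_i$, and its image is a Borel set satisfying condition 2.

Condition 1 for the $i$-th matching says that $\nu_i*m_{H\cap N_i}*m_{N_{i+1}}=m_{N_i}$. Since $m_{N_{i+1}}$ is central, this gives $\nu_i*m_{N_{i+1}}*m_H=m_{N_i}*m_H$. By induction,
$$\nu*m_{N_{i+1}}*m_H=\nu_0*\cdots*\nu_i*m_{N_{i+1}}*m_H=m_G.$$
Letting $i\to\infty$ gives $\nu*m_H=m_G$. Likewise $\nu*m_K=m_G$. ∎

### 2.2 The case of finite indices

In case (a) of Theorem 2, the group $H^0=K^0$ is normal in the compact group $L=\overline{\langle H,K\rangle}$, and $|H/H^0|=|K/K^0|$. We apply Lemma 2.2 to the chain $L\supseteq H^0\supseteq\{e\}$, using a point mass as the matching in $H^0$. This reduces case (a) to the next statement.

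**Proposition 2.1.** Two finite subgroups $H,K$ of the same order $d$ in a compact Lie group $G$ have a matching in $G$.

Put $\Gamma=\langle H,K\rangle$ and $m=m_G$. We regard each $x\in G$ as an edge joining the vertices $xH$ and $xK$ of a $d$-regular bipartite multigraph.

If $\Gamma$ is finite, König's theorem gives a matching in $\Gamma$, and Lemma 2.2(i) applies.

Suppose that $\Gamma$ is infinite and virtually cyclic. By Lemma 2.2(i) we may assume that it is dense in $G$. Since $\Gamma$ is generated by torsion elements, it has a finite normal subgroup $N$ with infinite dihedral quotient. The images of $H$ and $K$ are each generated by a reflection. In $G/N$ the closure of the translation subgroup is abelian. It therefore has index two and contains neither reflection, so its Haar measure is a matching of the two images. The groups $H\cap N$ and $K\cap N$ both have order $d/2$, so they have a matching in $N$. Now Lemma 2.2(ii) applies.

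From now on $\Gamma$ is not virtually cyclic, and in particular $D:=\dim G\ge1$. Such a group has at least quadratic growth [27]. Let $p_j$ be the probability that the random walk with step law $(m_H+m_K)/2$ is back at $e$ after $j$ steps. Varopoulos' bound [28, §14] gives
$$p_j\le C/(j+1).\tag{2.1}$$

Consider the set of fractional matchings
$$P:=\{f\in L^2(G): f\ge0,\ E_Hf=E_Kf=1\},$$
whose elements are bounded by $d$. Let $f\in P$ be given by Lemma 2.1. It is an extreme point of $P$. We will prove that $f\in\{0,d\}$ almost everywhere, so that $fm$ is a matching.

Assume the contrary. For small $t$ we will construct $f'$ and $\xi$ such that $f'\pm\xi\in P$, $\|f-f'\|_2=O(t)$, and $\|\xi\|_2^2$ is at least a constant times $\sqrt t$. This will contradict Lemma 2.1.

**Lemma 2.3.** There are $\eta>0$ and a Borel set $S$ of measure $\alpha>0$ such that $f\ge\eta$ on $S$, and the multigraph with edge set $S$ has no cycles and no vertices of degree one.

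*Proof.* We discard $\Gamma$-invariant null sets freely. For a Borel set $B$ put
$$\kappa(B):=m(B)-\frac{m(BH)+m(BK)}d=\int_B\Big(1-\frac1{|B\cap xH|}-\frac1{|B\cap xK|}\Big)dm(x).$$
The values of $f$ at each vertex sum to $d$. So $S_0:=\{0<f<d\}$ has no vertex of degree one, and $\kappa(S_0)\ge0$. Put $S_\eta:=\{\eta\le f\le d-\eta\}$ for $\eta>0$.

If $\kappa(S_0)=0$, every vertex of $S_0$ has two edges, whose values sum to $d$. Then $S:=S_\eta$ has no vertex of degree one, and it has positive measure for small $\eta$.

If $\kappa(S_0)>0$, choose $\eta$ with $\kappa(S_\eta)>0$. Deleting from a set $B$ all edges whose $H$-endpoint has degree one lowers $m(B)$ and $m(BH)/d$ by the same amount. So it does not decrease $\kappa$. Starting from $S_\eta$, do this alternately for $H$ and $K$, and let $S$ be the intersection of the resulting sets. It has no vertex of degree one, and $m(S)\ge\kappa(S_\eta)$.

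Finally, suppose that the edges on cycles of $S$ have positive measure, where two parallel edges count as a cycle. Since $\Gamma$ is countable, there are distinct $\gamma_1,\dots,\gamma_{2r}\in\Gamma$ and a set $Y$ of positive measure such that $y\gamma_1,\dots,y\gamma_{2r}$ is a cycle of $S$ for every $y\in Y$. Shrink $Y$ so that the sets $Y\gamma_i$ are disjoint. Then $f\pm\eta\sum_i(-1)^i\mathbf 1_{Y\gamma_i}\in P$, which contradicts extremality. ∎

We now introduce a small parameter $t>0$, and a second parameter $\delta>0$ that is sufficiently small in terms of $t$. The constants $C,c>0$ depend on neither. Put $\ell:=\lceil t^{-3}\rceil$.

**Alternating paths.** Choose $x_1$ according to $m|_S$. Given $x_i$, choose $x_{i+1}$ uniformly in $(S\cap x_iH)\setminus\{x_i\}$ if $i$ is odd, and in $(S\cap x_iK)\setminus\{x_i\}$ if $i$ is even. This defines a measure $\Pi$ of mass $\alpha$ on sequences $(x_1,\dots,x_\ell)$. The transitions are symmetric, so every marginal is $m|_S$. The $x_i$ are distinct because $S$ has no cycles. Define $R:L^2(G)\to L^2(\Pi)$ by
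$$R\varphi:=\ell^{-1/2}\sum_{i=1}^\ell(-1)^i\varphi(x_i).$$
If $\varphi$ is right invariant under $H$ or under $K$, all but at most two terms cancel. Hence
$$\|R\|\le\ell^{1/2},\qquad\|R\varphi\|\le2\ell^{-1/2}\|\varphi\|_2\quad\text{for such invariant }\varphi.\tag{2.2}$$

**Bump functions.** Let $\operatorname{dist}$ be a bi-invariant Riemannian distance on $G$, truncated at $1$. Put
$$\psi_x(y):=c_\delta\,(1-\operatorname{dist}(x,y)/\delta)_+,$$
normalized so that $\|\psi_x\|_2=1$. The function $\psi_e$ is conjugation invariant, and
$$\|\psi_x\|_1^2\le C\delta^D,\qquad\|\psi_x-\psi_y\|_2\le C\operatorname{dist}(x,y)/\delta.\tag{2.3}$$
We take $\delta$ so small that $\operatorname{dist}(\gamma,e)>2\delta$ whenever $\gamma\ne e$ is a product of at most $2\ell^2$ elements of $H\cup K$. Then a path visits the support of $\psi_x$ at most once, so
$$\|R\psi_x\|^2=s(x):=\int_S\psi_x^2\,dm.\tag{2.4}$$

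Let $M:=(E_H+E_K)/2$, and let $Q$ be the orthogonal projection onto $(\ker M)^\perp$. The range of $Q$ contains all right $H$-invariant and all right $K$-invariant functions. The following estimate takes the place of a spectral gap.

**Lemma 2.4.** For every $x\in G$, $\|RQ\psi_x\|\le C\sqrt{(\log\ell)/\ell}\le t$.

*Proof.* Let $\rho$ be the right regular representation. Since $\psi_e$ is conjugation invariant, so is the function
$$\gamma\mapsto\langle\rho(\gamma)\psi_x,\psi_x\rangle=\int\psi_e(y\gamma)\psi_e(y)\,dm(y).$$
Thus $\operatorname{tr}(B):=\langle B\psi_x,\psi_x\rangle$ is a trace on the algebra spanned by $\rho(\Gamma)$.

The operator $J:=(E_H-E_K)/2$ satisfies the usual identities for two projections,
$$J^2=M(1-M),\qquad JM=(1-M)J.$$
For every polynomial $q$ we obtain
$$\operatorname{tr}(J^2q(M))=\operatorname{tr}(Jq(M)J)=\operatorname{tr}(q(1-M)J^2).$$
Let $\sigma$ be the spectral measure of $M$ at $\psi_x$, a probability measure on $[0,1]$. The last identity shows that the restriction of $\sigma$ to $(0,1)$ is invariant under $z\mapsto1-z$. Hence, for $0\le j\le2\ell^2$,
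$$\int_{(0,1]}(1-z)^j\,d\sigma\le\int z^j\,d\sigma=\operatorname{tr}(M^j)=p_j,\tag{2.5}$$
where the last equality follows from the choice of $\delta$.

Put $k=\ell^2$ and $\zeta:=\sum_{j<k}(1-M)^jQ\psi_x$. Then
$$Q\psi_x=M\zeta+(1-M)^kQ\psi_x.$$
Since $z\sum_{j<k}(1-z)^j\le1$, (2.5) and (2.1) give $\langle M\zeta,\zeta\rangle\le\sum_{j<k}p_j\le C\log\ell$. By (2.2),
$$\|RM\zeta\|\le\ell^{-1/2}\big(\|E_H\zeta\|_2+\|E_K\zeta\|_2\big)\le2\ell^{-1/2}\langle M\zeta,\zeta\rangle^{1/2}\le C\sqrt{(\log\ell)/\ell}.$$
Similarly, $\|R(1-M)^kQ\psi_x\|\le(\ell\,p_{2k})^{1/2}\le C\ell^{-1/2}$. ∎

**A Gaussian perturbation.** Define
$$f'(x):=t+(1-t)\int\psi_x^2f\,dm,\qquad v_x:=R(1-Q)\psi_x.$$
The integral equals $\int\psi_e(z)^2f(zx)\,dm(z)$, an average of left translates of $f$. Therefore $f'\in P$, and $\|f-f'\|_2\le Ct$ for small $\delta$. For the same reason, $\int s\,dm=\alpha$, and $s\to\mathbf 1_S$ in $L^1$ as $\delta\to0$. By (2.4) and Lemma 2.4,
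$$\big|\,\|v_x\|-\sqrt{s(x)}\,\big|\le t,\qquad f'(x)\ge\max\{t,\ \eta s(x)/2\}.\tag{2.6}$$
Put $r:=t^3\delta$. For small $t$, (2.2) and (2.3) give
$$\|v_x-v_y\|\le t\operatorname{dist}(x,y)/r,\qquad f'(y)\le2f'(x)\ \text{ if }\operatorname{dist}(x,y)\le2r.\tag{2.7}$$

Let $(Z(x))_{x\in G}$ be the centered Gaussian field with covariance $\langle v_x,v_y\rangle$. By (2.7) and Kolmogorov's criterion we may take it continuous. The function $\sum_{h\in H}\psi_{xh}$ is right $H$-invariant, so $\sum_{h\in H}v_{xh}=0$. The same holds for $K$. Hence
$$E_HZ=E_KZ=0\quad\text{almost surely.}\tag{2.8}$$

**Lemma 2.5.** $\mathbb P\big(\|Z\|_2^2\le\alpha/4\big)\le\exp(-ct^3\delta^{-D})$.

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $Z$ on $L^2(G)$. By (2.6),
$$\sum_i\lambda_i=\int\|v_x\|^2\,dm\ge\alpha-2t\ge\alpha/2.$$
Young's inequality gives $\|\int\varphi(x)v_x\,dm(x)\|\le\|R\|\,\|\psi_e\|_1\|\varphi\|_2$, so $\lambda_1\le C\ell\delta^D$. Take $\theta=1/(4\lambda_1)$. Since $\log(1+z)\ge3z/4$ on $[0,1/2]$, the probability is at most
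$$e^{\theta\alpha/4}\,\mathbb E\,e^{-\theta\|Z\|_2^2}=e^{\theta\alpha/4}\prod_i(1+2\theta\lambda_i)^{-1/2}\le e^{-\theta\alpha/8}.\qquad∎$$

**Lemma 2.6.** With $\Lambda:=t^{-1/4}$, we have $\mathbb P\big(|Z|\le\Lambda f'\text{ on }G\big)\ge\exp(-t^4\delta^{-D})$.

*Proof.* Let $B:=\{t^2<s<1/2\}$. For fixed $t$, $m(B)\to0$ as $\delta\to0$. By (2.6), $\|v_x\|\le Cf'(x)$ outside $B$, and $\|v_x\|\le2$ everywhere.

For $j\ge0$ choose a $2^{-j}r$-net $\mathcal N_j$ of $G$ with at most $C2^{jD}r^{-D}$ points. After replacing $\mathcal N_0$ by a suitable translate, we have $|\mathcal N_0\cap B|\le m(B)|\mathcal N_0|$. For $j\ge1$ and $x\in\mathcal N_j$, let $x^-$ be a nearest point of $\mathcal N_{j-1}$. Consider the events
$$|Z(x)|\le\Lambda f'(x)/4\quad(x\in\mathcal N_0),$$
$$|Z(x)-Z(x^-)|\le\Lambda t\,2^{-j/2}/8\quad(x\in\mathcal N_j,\ j\ge1).$$
Suppose that they all hold. Following the map $x\mapsto x^-$ from any net point $x$ leads to a point $x_0\in\mathcal N_0$ within distance $2r$. By (2.6) and (2.7),
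$$|Z(x)|\le\Lambda f'(x_0)/4+\Lambda t/2\le\Lambda f'(x).$$
By continuity, $|Z|\le\Lambda f'$ on $G$.

Šidák's inequality [23] states that centered jointly Gaussian variables $Y_i$ satisfy $\mathbb P(\bigcap_i\{|Y_i|\le a_i\})\ge\prod_i\mathbb P(|Y_i|\le a_i)$. It extends to countable families by taking limits. For a standard normal variable $Y$ put $q(a):=-\log\mathbb P(|Y|\le a)$, so that $q(a)\le Ce^{-a^2/2}$ for $a\ge1$. The negative logarithm of the probability that all our events hold is at most
$$Cr^{-D}\Big(q(c\Lambda)+m(B)\,q(t/8)+\sum_{j\ge1}2^{jD}q(\Lambda2^{j/2}/16)\Big)\le Ct^{-3D}\delta^{-D}\Big(e^{-c/\sqrt t}+m(B)\,q(t/8)\Big).$$
This is at most $t^4\delta^{-D}$ if we take first $t$ and then $\delta$ small enough. ∎

For small $t$, the lower bound in Lemma 2.6 exceeds the upper bound in Lemma 2.5. Hence some realization of $Z$ satisfies (2.8), $|Z|\le\Lambda f'$ and $\|Z\|_2^2>\alpha/4$. Then $f'\pm Z/\Lambda\in P$, and Lemma 2.1 yields
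$$\alpha\sqrt t/4\le C_0\|f-f'\|_2\le Ct.$$
This is false for small $t$. Proposition 2.1 and case (a) of Theorem 2 are proved. ∎

### 2.3 The case of infinite indices

Assume now that $i_H=i_K=\infty$, and let $\Gamma=\langle H,K\rangle$. The $\Gamma$-conjugates of $H^0$ and $K^0$ generate a connected immersed Lie subgroup of $G$, which is normal and of countable index in $\Gamma$. Taking it as identity component makes $\Gamma$ a second countable Lie group in which $H$ and $K$ are compact. The space $\Omega$ is a free $\Gamma$-space.

So we may assume that $H\cup K$ generates $G$ as an abstract group. Then $G$ is unimodular. By Baire's theorem, every compact subset of $G$ lies in $(HK)^n$ for some $n$.

The first lemma produces oscillations that are almost invisible to $E_K$. The second removes the remaining error.

**Lemma 2.7.** There is $c_0>0$ such that every compact $U\subseteq G$ has a compact superset $U'$ with the following property. Let $\sigma$ be a finite positive measure on $U$, let $\mathcal A$ be a uniformly bounded equicontinuous family of functions on $G$, and let $\varepsilon>0$. Then some continuous right $H$-invariant function $u$ supported in $U'$ satisfies
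$$|u|\le1,\qquad\int u^2\,d\sigma\ge c_0\,\sigma(U),\qquad\|E_K(au)\|_\infty\le\varepsilon\ \text{ for all }a\in\mathcal A.$$

*Proof.* Give $G/H$ an invariant Riemannian metric, and let $U'$ be the preimage of the closed $1$-neighborhood of $UH/H$. For $\delta\le1/2$, choose a maximal $\delta$-separated set $\{z_i\}\subseteq UH/H$, and put
$$\phi_i(x):=\big(1-\operatorname{dist}(xH,z_i)/(2\delta)\big)_+.$$
By volume comparison, at most $n_0$ of these functions are non-zero at any point, with $n_0$ independent of $U$ and $\delta$. Also $\sum\phi_i^2\ge1/4$ on $U$.

Let $u:=n_0^{-1}\sum\epsilon_i\phi_i$ with independent uniform signs $\epsilon_i$, and let $c_0:=1/(8n_0^2)$. Then $|u|\le1$, and $\mathbb Eu^2\ge2c_0$ on $U$. So the second required inequality has probability at least $c_0$.

Since $i_K=\infty$, the orbit $KH/H$ is a compact submanifold of positive dimension. Its invariant probability measure gives mass $O(\delta)$ to every ball of radius $2\delta$. For fixed $a$ and $x$, the numbers $b_i:=E_K(a\phi_i)(x)$ therefore satisfy $\max|b_i|=O(\delta)$ and $\sum|b_i|=O(1)$. Hoeffding's inequality gives
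$$\mathbb P\big(|E_K(au)(x)|>\varepsilon/3\big)\le2e^{-c\varepsilon^2/\delta}.$$
Apply this with $a$ in a finite subset of $\mathcal A$ that is $\varepsilon/3$-dense on $U'$, and with $x$ in a $\delta^2$-net of the compact set $U'K$. There are $O(\delta^{-2\dim G})$ such pairs, so the probability that any of them fails tends to $0$ with $\delta$. The function $u$ is $O(1/\delta)$-Lipschitz and $\mathcal A$ is equicontinuous. Hence moving $x$ to the net changes $E_K(au)(x)$ by $o(1)$. Since $E_K(au)$ vanishes outside $U'K$, a suitable $u$ exists for small $\delta$. ∎

**Lemma 2.8.** Let $B\subseteq G$ be compact. Consider the continuous right $K$-invariant functions $w$ supported in $B$ with $\int w\,dm_G=0$. There is a linear operator $\Theta$, bounded in the supremum norm, from this space to the continuous functions supported in a compact set $B'$, such that $E_H\Theta w=0$ and $E_K\Theta w=w$.

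*Proof.* Fix $\beta\in C_c(G)$ with integral $1$, and put $w_\gamma(x):=w(x)\beta(x\gamma)$. With $\rho$ denoting right translation, unimodularity and $\int w=0$ give
$$w=\int_G(1-\rho(\gamma^{-1}))w_\gamma\,dm_G(\gamma).$$
Only $\gamma$ in a fixed compact set contribute. For these, write $\gamma^{-1}=s_1\cdots s_{2n}$, with $n$ fixed and with factors that depend on $\gamma$ in a Borel way and lie alternately in $H$ and $K$. Then
$$1-\rho(\gamma^{-1})=\sum_i(1-\rho(s_i))\,\rho(s_{i+1}\cdots s_{2n}).$$
Let $\Theta w$ be the part of the integral coming from odd $i$. The operator $E_H$ annihilates the odd terms, and $E_K$ annihilates the even terms. ∎

*Proof of case (b) of Theorem 2.* By Varadarajan's theorem [26], we may regard $\Omega$ as an invariant Borel subset of a compact metrizable space $\bar\Omega$ on which $G$ acts continuously. Let $\mathcal C$ be the algebra of bounded Borel functions $f$ on $\Omega$ with $\sup_\omega|f(\omega g)-f(\omega)|\to0$ as $g\to e$. It contains the restrictions of the functions in $C(\bar\Omega)$, and it is stable under $E_H$ and $E_K$. Put
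$$P:=\{f\in\mathcal C:\ \inf f>0,\ E_Hf=E_Kf=1\}.$$
Choose a dense sequence $(\chi_j)$ in the unit ball of $C(\bar\Omega)$, and define
$$b(f):=\big(2^{-j}E_H(f\chi_j),\ 2^{-j}E_K(f\chi_j)\big)_j$$
in a Hilbert sum of copies of $L^2(\Omega)$. The set $b(P)$ is bounded. Applying Lemma 2.1 to its closure gives $f_n\in P$ such that $b(f_n)$ converges and
$$f_n\pm\xi_n\in P\ \text{ for all }n\quad\Longrightarrow\quad b(\xi_n)\to0.\tag{2.9}$$

After passing to a subsequence, $f_nm$ converges weakly to a probability measure $\nu$ on $\bar\Omega$. For continuous $\chi$ we have $\int E_H\chi\,d\nu=\int\chi\,dm=\int E_K\chi\,d\nu$. So $\nu(\Omega)=1$, and condition 1 of Definition 1.3 holds. By density of the $\chi_j$, the sequence $E_H(f_n\chi)$ converges in $L^2$ for every continuous $\chi$. Testing against continuous $H$-invariant functions identifies its limit as the conditional expectation of $\chi$ under $\nu$, given the $H$-orbit.

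Fix $\chi=\chi_j$ and put
$$a_n:=f_n\cdot\big(\chi-E_H(f_n\chi)\big),\qquad V_n:=E_H(a_n\chi).$$
Then $|a_n|\le2f_n$ and $E_Ha_n=0$. Moreover, $V_n$ converges in $L^2$ to the conditional variance $V$ of $\chi$.

It suffices to prove that $V=0$ for every $j$. In that case $\nu$ is carried by the set on which every $\chi_j$ equals its conditional expectation. This set meets each $H$-orbit at most once, because the $\chi_j$ separate points. The argument for $K$ is symmetric.

Suppose that $V\ne0$. By [15] there are a Borel set $Y_0$ meeting every orbit and a neighborhood $O$ of $e$ such that $yO\cap Y_0=\{y\}$ for all $y\in Y_0$. Choose a compact $U$ with $\int_{Y_0U}V^2\,dm>0$. Take $U'$ from Lemma 2.7, and take $\Theta$ and $B'$ from Lemma 2.8 with $B=U'K$. Let $W$ be a compact neighborhood of $(U'\cup B')(H\cup K)$.

Join distinct $y,y'\in Y_0$ when $yW\cap y'W\ne\emptyset$. This Borel graph is locally finite, so it has a Borel coloring with countably many colors [17]. Some color class $Y$ satisfies $\int_{YU}V^2\,dm>0$, and the map $(y,x)\mapsto yx$ is injective on $Y\times W$. Let $\sigma$ be the image of $V^2m|_{YU}$ under $yx\mapsto x$.

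Apply Lemma 2.7 to $\sigma$ and the family $a_{n,y}(x):=a_n(yx)$, $y\in Y$, obtaining $u_n$. For $y\in Y$ and $x\in W$ put
$$\tilde u_n(yx):=u_n(x),\qquad\theta_n(yx):=\big(\Theta E_K(a_{n,y}u_n)\big)(x),$$
and extend both functions by zero. The second formula makes sense because $E_H(a_{n,y}u_n)=0$, so that $E_K(a_{n,y}u_n)$ has integral zero.

Both functions lie in $\mathcal C$. For $\theta_n$ this follows from the Arzelà–Ascoli theorem, since the bounded operator $\Theta E_K$ preserves relative compactness. The function $\tilde u_n$ is $H$-invariant, and
$$E_H\theta_n=0,\qquad E_K\theta_n=E_K(a_n\tilde u_n).$$
By choosing $\varepsilon$ small enough in Lemma 2.7, we arrange that $\|\theta_n\|_\infty\le\min\{1/n,\inf f_n\}$.

Now $\xi_n:=(a_n\tilde u_n-\theta_n)/4$ satisfies $E_H\xi_n=E_K\xi_n=0$ and $|\xi_n|\le3f_n/4$. By (2.9),
$$4E_H(\xi_n\chi)=\tilde u_nV_n-E_H(\theta_n\chi)$$
tends to $0$ in $L^2$. Hence $\|\tilde u_nV\|_2\to0$. But $\|\tilde u_nV\|_2^2\ge\int u_n^2\,d\sigma\ge c_0\sigma(U)>0$. This contradiction completes the proof of Theorem 2. ∎

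### 2.4 From matchings to permutant measures

We return to $X=G/H$.

**Proposition 2.2.** Let $G$ be unimodular, and let $K$ be the stabilizer of $y\in X$. If $H,K$ have a matching in some free $G$-space, then $A_y=F_\mu$ for a permutant probability measure $\mu$.

*Proof.* Let $\nu$ and $T$ be as in Definition 1.3, and put $T_\omega:=\{g\in G:\omega g\in T\}$. By unimodularity, both $g\mapsto go$ and $g\mapsto gy$ send $m_G$ to $m_X$. The sets $TH$ and $TK$ are conull. By Fubini's theorem, for almost every $\omega$ each of the two maps takes $T_\omega$ injectively onto a conull subset of $X$. Let $\nu^H_\omega$ and $\nu^K_\omega$ be the two pull-backs of $m_X$ to $T_\omega$.

For $\omega\in TH$ define $s(\omega)\in H$ by $\omega s(\omega)\in T$. The map $\omega\mapsto\omega s(\omega)$ sends $m$ to $\nu$, and the map $g\mapsto gs(\omega g)$ sends $m_G$ to $\nu_\omega^H$. For a Borel function $\Phi\ge0$ on $\Omega\times G$ we get
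$$\begin{aligned}\iint\Phi(\omega,g)\,d\nu^H_\omega(g)\,dm(\omega)&=\iint\Phi\big(\omega,gs(\omega g)\big)\,dm(\omega)\,dm_G(g)\\&=\iint\Phi(\tau g^{-1},g)\,d\nu(\tau)\,dm_G(g),\end{aligned}\tag{2.10}$$
by substituting first $\omega\mapsto\omega g^{-1}$ and then $g\mapsto gs(\omega)^{-1}$. The same computation applies to $K$, with the same result. Hence $\nu^H_\omega=\nu^K_\omega$ for almost every $\omega$.

Therefore $h_\omega(gy):=go$, for $g\in T_\omega$, defines an element of $\mathrm{Aut}(X)$. It depends measurably on $\omega$, because $h_\omega(x)$ is jointly Borel. Since $T_{\omega g}=g^{-1}T_\omega$, we have $h_{\omega g}=g^{-1}h_\omega g$. So the law $\mu$ of $h_\omega$ is a permutant measure. Taking $\Phi(\omega,g)=\psi(go)\varphi(gy)$ in (2.10) gives $\langle F_\mu\varphi,\psi\rangle=\langle A_y\varphi,\psi\rangle$. ∎

*Proof of Theorem 1.* Let $K=aHa^{-1}$ be the stabilizer of $y=ao$. If $G$ is a Lie group, then $H,K$ have a matching by admissibility, Remark 1.1 and Theorem 2.

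If $G$ is compact, the Peter–Weyl theorem gives a chain $(N_i)$ as in Lemma 2.2(ii) with every $G/N_i$ a Lie group. Conjugation by $a$ induces an isomorphism between the images of $H\cap N_i$ and $K\cap N_i$ in the compact Lie group $N_i/N_{i+1}$. These images have a matching by Remark 1.1 and Theorem 2. Hence $H,K$ have a matching in $G$.

Consider the set of pairs $(y,\mu)$ in which $\mu$ is a permutant probability measure with $F_\mu=A_y$. It is closed in $X\times\mathrm{Prob}(\mathrm{Aut}(X))$, and by Proposition 2.2 it projects onto $X$. The Jankov–von Neumann theorem gives a universally measurable selection $y\mapsto\mu_y$.

With $\lambda$ as in Lemma 1.1, put $\mu:=\int\mu_y\,d\lambda(y)$. This is a permutant measure, and it is positive if $F$ is positive. We have $F_\mu=F$ and $\|\mu\|\le\|\lambda\|=\|F\|$. Proposition 1.1 gives the opposite inequality. ∎

The following examples show the role of the assumptions. We use two observations. If $F_\mu=A_y$, then letting $\varphi\uparrow1$ shows that $\mu$ has total mass $1$. If in addition $\|\mu\|\le1$, then $\mu$ is positive, and so $h^{-1}(go)\in gHy$ for almost every $(h,g)$.

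**Example 2.1.** Unimodularity is necessary. If $G$ is not unimodular, some $A_{ao}$ multiplies the integrals of functions in $C_c(X)$ by a factor different from $1$. On the other hand, $F_\mu$ multiplies them by the total mass of $\mu$.

**Example 2.2.** The condition on stabilizers cannot be dropped. Let $G=PSL_2(\mathbb R)$, and let $w,w'$ be the half-turns about two distinct points of the hyperbolic plane. Take $H=\{e,w\}$ and a point $y\in G/H$ with stabilizer $\{e,w'\}$. Suppose that $A_y=F_\mu$ with $\|\mu\|\le1$.

Put $\Phi(h,g)=1$ if $h(gy)=go$, and $\Phi(h,g)=-1$ otherwise. Almost surely, $h^{-1}(go)$ is exactly one of $gy,gwy$, and $h(gy)$ is exactly one of $go,gw'o$. Hence
$$\Phi(h,gw)=\Phi(h,gw')=-\Phi(h,g).$$
Also $\Phi(aha^{-1},ag)=\Phi(h,g)$ almost everywhere, for each $a\in G$. So $\Phi(ghg^{-1},g)$ agrees almost everywhere with a function $\phi(h)\in\{\pm1\}$. In the conjugation representation on $L^2(\mu)$, both $w$ and $w'$ send $\phi$ to $-\phi$. Thus the hyperbolic element $ww'$ fixes $\phi$. By Moore's theorem [29], a vector fixed by a non-compact closed subgroup of $PSL_2(\mathbb R)$ is fixed by the whole group. This is a contradiction.

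**Example 2.3.** Homeomorphisms do not suffice in Theorem 1. Consider the mean over circles of radius $r\in(0,\pi)$ on $S^2$. A representing measure of total variation one is carried by maps that move almost every point by exactly $r$. A continuous such map would define a nowhere vanishing tangent vector field.

## 3 Exact representation of linear GENEOs

Since Theorem 1 loses nothing in the norm, it characterizes the non-expansive operators.

**Theorem 3.** Assume that the action of $G$ on $X$ is admissible. A map $F:C_0(X)\to C_0(X)$ is a linear GENEO if and only if $F=F_\mu$ for a permutant measure $\mu$ with $\|\mu\|\le1$.

*Proof.* If $F$ is a linear GENEO, Theorem 1 gives $\mu$ with $\|\mu\|=\|F\|\le1$. The converse is Proposition 1.1. ∎

For finite $X$ this is the main theorem of [6].

## 4 How the results apply to Markov kernels and rotations

An invariant Markov kernel defines a positive GEO of norm one. Theorem 1 therefore contains a Birkhoff–von Neumann theorem.

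**Corollary 4.1.** Let $p$ be a $G$-invariant Markov kernel on $X$, and let the action be admissible. There is a random measure-preserving bijection $k$ of $X$, with conjugation-invariant law, such that $k(x)$ has law $p(x,\cdot)$ for almost every $x$.

For example, let $X$ be a sphere, a Euclidean space or a hyperbolic space of dimension at least two, and let $r$ be any distance attained in $X$. Then there is an isometry-invariant random volume-preserving bijection that moves almost every point by exactly $r$.

Proposition 2.1 gives simultaneous fundamental domains.

**Corollary 4.2.** Let $a,b$ be elements of the same finite order $d$ in a compact Lie group $G$. There is a Borel set $T$ such that both $T,Ta,\dots,Ta^{d-1}$ and $T,Tb,\dots,Tb^{d-1}$ partition $G$ up to null sets.

This covers two rotations of order three in $SO(3)$, with no arithmetic condition on the angle between their axes.

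## 5 Discussion

For compact metrizable groups acting transitively, the problem raised in [6] has a complete answer: the finite theorem holds unchanged once permutations are replaced by measure-preserving bijections. In the case of finite indices, quadratic growth of $\langle H,K\rangle$ is enough to replace a spectral gap, because conjugation-invariant bump functions define a trace.

For non-compact groups our answer is partial. We have not determined which non-admissible actions satisfy Theorem 1. In Example 2.2 the obstruction comes from a graph whose components have two ends, and we do not know whether such graphs are the only obstruction for unimodular Lie groups. Our proof is also an existence argument, and it gives no efficient way to sample from the representing measure.

## References

1. S. Adams, G. Elliott, T. Giordano, Amenable actions of groups, *Trans. Amer. Math. Soc.* 344 (1994).
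2. H. Ando, A. Thom, Common transversals for coset spaces of compact groups, arXiv:2305.02612.
3. H. Appelgate, H. Onishi, Coincident pairs of continuous sections in profinite groups, *Proc. Amer. Math. Soc.* 22 (1969).
4. Y. Benoist, N. de Saxcé, A spectral gap theorem in simple Lie groups, *Invent. Math.* 205 (2016).
5. M. Bergomi, P. Frosini, D. Giorgi, N. Quercioli, Towards a topological–geometrical theory of group equivariant non-expansive operators for data analysis and machine learning, *Nat. Mach. Intell.* 1 (2019).
6. G. Bocchi, S. Botteghi, M. Brasini, P. Frosini, N. Quercioli, On the finite representation of linear group equivariant operators via permutant measures, arXiv:2008.06340.
7. J. Bourgain, A. Gamburd, On the spectral gap for finitely-generated subgroups of SU(2), *Invent. Math.* 171 (2008).
8. M. Bowen, G. Kun, M. Sabok, Perfect matchings in hyperfinite graphings, arXiv:2106.01988.
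9. J. R. Brown, Approximation theorems for Markov operators, *Pacific J. Math.* 16 (1966).
10. F. Conti, P. Frosini, N. Quercioli, An algebraic representation theorem for linear GENEOs in machine learning, arXiv:2601.03910.
11. C. De Lellis, L. Székelyhidi, The Euler equations as a differential inclusion, *Ann. of Math.* 170 (2009).
12. M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, *Israel J. Math.* 4 (1966).
13. E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR-Sb.* 64 (1989).
14. Ł. Grabowski, A. Máthé, O. Pikhurko, Measurable equidecompositions for group actions with an expansion property, arXiv:1601.02958.
15. A. S. Kechris, Countable sections for locally compact group actions, *Ergodic Theory Dynam. Systems* 12 (1992).
16. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
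17. A. S. Kechris, S. Solecki, S. Todorcevic, Borel chromatic numbers, *Adv. Math.* 141 (1999).
18. R. Kondor, S. Trivedi, On the generalization of equivariance and convolution in neural networks to the action of compact groups, ICML 2018.
19. G. Kun, The measurable Hall theorem fails for treeings, arXiv:2106.02013.
20. M. Laczkovich, Closed sets without measurable matching, *Proc. Amer. Math. Soc.* 103 (1988).
21. R. Lyons, F. Nazarov, Perfect matchings as IID factors on non-amenable groups, *European J. Combin.* 32 (2011).
22. O. Pikhurko, K. Sakamoto, A zero-one law for the spectral gap property of pairs in SU(2), arXiv:2603.17869.
23. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).
24. V. N. Sudakov, Geometric problems in the theory of infinite-dimensional probability distributions, *Proc. Steklov Inst. Math.* 141 (1979).
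25. M. Talagrand, New Gaussian estimates for enlarged balls, *Geom. Funct. Anal.* 3 (1993).
26. V. S. Varadarajan, Groups of automorphisms of Borel spaces, *Trans. Amer. Math. Soc.* 109 (1963).
27. A. J. Wilkie, L. van den Dries, An effective bound for groups of linear growth, *Arch. Math.* 42 (1984).
28. W. Woess, *Random Walks on Infinite Graphs and Groups*, Cambridge University Press, 2000.
29. R. J. Zimmer, *Ergodic Theory and Semisimple Groups*, Birkhäuser, 1984.
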